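# Third-Order Coding Rates for a Class of Discrete Multiple-Access Channels via Regular Subcodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a class of two-user discrete memoryless multiple-access channels without cost constraints, the largest weighted sum rate at a fixed average probability of error is determined to within $O(1)$ nats per block. The third-order term is $\frac12\log n$. The class is defined by four conditions: the transition probabilities are positive, the output distribution determines both input marginals, the weighted mutual information falls off quadratically from a unique maximizer, and this maximizer satisfies a nondegeneracy condition. For the ordinary sum rate, the class contains almost every channel with at least two letters per input and at least as many outputs as input pairs. Kosut's converse leaves a gap of $O(\sqrt n)$ nats, and that of Yavas and Tan leaves $o(\sqrt n)$; both apply to more channels. The main tool is a Berry–Esseen theorem for two independent codewords drawn from suitable subcodes of an arbitrary good code.

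## I. Introduction

In the multiple-access channel (MAC), two transmitters that cannot coordinate share a noisy channel to one receiver. Ahlswede [1] and Liao [2] found its capacity region in the discrete memoryless case. Dueck [3] and Ahlswede [4] showed that the region does not grow when the average error probability is fixed at any $\epsilon<1$. Their proofs discard the badly decoded message pairs, and then use *wringing* to remove the dependence that this creates.

For one transmitter, much finer results are known. If the transition probabilities and the capacity are positive, the largest code size satisfies [5]–[8]
$$\log M^\star=nC-\sqrt{nV}\,\mathsf Q^{-1}(\epsilon)+\tfrac12\log n+O(1),$$
where $V$ is the $\epsilon$-dispersion and $\mathsf Q$ is the Gaussian tail function.

For the MAC, second-order inner bounds were obtained with i.i.d. codes in [9] and with constant composition codes in [10]. An inner bound for i.i.d. codes with third-order term $\frac12\log n$ appears in [11]. Converses have been harder to find. Let $nR^\star_{1,\alpha}(n,\epsilon)$ be the largest value of $\log M_1+\alpha\log M_2$ at blocklength $n$, and let $C_{1,\alpha}$ be the weighted-sum capacity. Using a measure called wringing dependence, Kosut [12] proved
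$$nR^\star_{1,\alpha}(n,\epsilon)\le nC_{1,\alpha}+O(\sqrt n)$$
for every discrete memoryless MAC and for the Gaussian MAC. His coefficient generally differs from the achievable one. Tan [13] found the exact second-order region at the corner points of the Gaussian MAC. Yavas and Tan [14] then proved
$$nR^\star_{1,\alpha}(n,\epsilon)=nC_{1,\alpha}+\sqrt n\,B_\alpha(\epsilon)+o(\sqrt n)$$
for a broad class of discrete channels, where $B_\alpha(\epsilon)$ is the coefficient achieved in [10].

This paper shows that, under conditions (C1)–(C4) of Sec. V,
$$nR^\star_{1,\alpha}(n,\epsilon)=nC_{1,\alpha}+\sqrt n\,B_\alpha(\epsilon)+\tfrac12\log n+O(1).\tag{1}$$
These channels form a subclass of those in [14]. The main added restriction is that the output distribution determines both input marginals, even when the inputs are dependent. For $\alpha=1$, the conditions hold for almost every channel with $|\mathcal X|,|\mathcal Y|\ge2$ and $|\mathcal Z|\ge|\mathcal X||\mathcal Y|$. The generic result of [14] needs only $|\mathcal Z|\ge|\mathcal X|+|\mathcal Y|-1$.

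The converse follows the outline of [13], [14]. We pass to a rectangular subcode with sub-Gaussian codewords and adapt the auxiliary output distributions to it. We then control the correlations within a codeword through an output divergence bound in the style of Polyanskiy and Verdú [15].

Two obstacles separate this outline from (1). First, choosing the subcode may cost far more than $O(1)$ nats. We use a greedy partition whose cost, apart from one nat per user on average, is repaid by a drop in mutual information. Second, the interaction between the two codewords must be Gaussian to within $O(1/\sqrt n)$, although the letters of a codeword are dependent. We prove this by bounding their correlations of every order. The bound refines the level-$k$ inequality of Boolean analysis [16] by an operator-norm estimate, in the spirit of Latała [17].

Sec. II sets up the problem. Sec. III introduces regular sequences and proves the Gaussian approximation. Sec. IV gives a finite blocklength converse, and Sec. V states and proves (1). Sec. VI treats an example, and Sec. VII concludes. The single-letter arguments are in the appendices.

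## II. Preliminaries

### A. Notation

Logarithms are natural, and $[n]=\{1,\dots,n\}$. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, the operator norm is $\|\cdot\|_{\rm op}$, and the $L^q$ norm of a random variable is $\|\cdot\|_q$. The product $a\cdot b=\sum_ja_jb_j$ is bilinear, also for complex vectors. Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $e_x$ is the indicator vector of the letter $x$. The symbols $K$ and $c$ denote positive constants that may change from line to line. They never depend on $n$ or on the code.

### B. Multiple-Access Channel Problem Setup

The alphabets $\mathcal X,\mathcal Y,\mathcal Z$ are finite. The channel is $W_{xy}(z)$, and we assume throughout that all its entries are positive. An $(n,M_1,M_2,\epsilon)$ code has codewords $x^n(i)$, $y^n(j)$ and disjoint decoding sets $\mathcal D_{ij}$, for $i\in[M_1]$ and $j\in[M_2]$. Let $W_{ij}$ be the output distribution given the messages $(i,j)$, and put $p(i,j)=W_{ij}(\mathcal D_{ij})$. The average of $p(i,j)$ must be at least $1-\epsilon$. Randomization does not help under this criterion. For $\alpha\in(0,1]$, let
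$$R^\star_{1,\alpha}(n,\epsilon)=\tfrac1n\max\{\log M_1+\alpha\log M_2:\text{an }(n,M_1,M_2,\epsilon)\text{ code exists}\}.$$
Other positive weights reduce to these by scaling and exchanging the users.

Given a pair $P=(P_X,P_Y)$, let $(X,Y,Z)\sim P_XP_YW$. If $\alpha<1$, set $r=2$, $w=(1-\alpha,\alpha)$ and
$$\imath_P(x,y,z)=\left(\log\frac{W_{xy}(z)}{P_{Z|Y=y}(z)},\ \log\frac{W_{xy}(z)}{P_Z(z)}\right),$$
where $P_{Z|Y=y}=\sum_xP_X(x)W_{xy}$. If $\alpha=1$, set $r=1$ and $w=1$, and keep only the second component. Let $\mathbf I(P)=\mathbb E[\imath_P]$ and
$$J(P)=w\cdot\mathbf I(P)=(1-\alpha)I(X;Z|Y)+\alpha I(X,Y;Z).$$
Then $C_{1,\alpha}=\max_PJ(P)$. We fix a maximizer $P^\star$.

For every letter $x$, put $\imath^X_P(x)=\sum_{y,z}P_Y(y)W_{xy}(z)\imath_P(x,y,z)$, and define $\imath_P^Y(y)$ in the same way. Let
$$g_P=\imath_P-\imath_P^X-\imath_P^Y+\mathbf I(P),\qquad \bar g_P(x,y)=\sum_zW_{xy}(z)g_P(x,y,z).\tag{2}$$
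Averaging $\bar g_P$ over either argument under $P$ gives zero. Define
$$V_0(P)=\mathbb E[\operatorname{Cov}(\imath_P|X,Y)],\qquad V_1(P)=\mathbb E[\bar g_P\bar g_P^{\mathsf T}],\qquad V=V_0(P^\star)+V_1(P^\star).$$
Since $W$ is positive, all of these functions of $P$ are smooth, up to and including the boundary. Finally, with $G\sim\mathcal N(0,V)$, let
$$B_\alpha(\epsilon)=\max\{w\cdot b:\mathbb P(G\ge b)\ge1-\epsilon\},\qquad \Psi(\beta)=\sup_{w\cdot b=\beta}\mathbb P(G\ge b).$$

## III. Regular Sequences

### A. Motivation and Definition

By (2), a sum of information densities has four parts: a function of $X^n$, a function of $Y^n$, channel noise, and a bilinear interaction $\sum_t\bar g(X_t,Y_t)$. The interaction is the difficult part. We will show that it is nearly Gaussian if each input is sub-Gaussian and looks memoryless through one particular noisy channel.

Fix $\rho\in(0,1)$; it will be chosen in Sec. V as a function of $W$. The *harmonic channel* $\mathsf H$ maps $x\in\mathcal X$ to a vector $\omega\in\mathbb C^{\mathcal X}$ whose coordinates have modulus one. Its density with respect to the uniform distribution is the Poisson kernel in coordinate $x$:
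$$\pi_\rho(\omega_x)=\frac{1-\rho^2}{|\omega_x-\rho|^2}.$$
Thus $\mathsf H_x$ is the product of the harmonic measures at the coordinates of $\rho e_x$, and its mean is $\rho e_x$. If $F$ is a polynomial, then $\log|F|$ is subharmonic in each variable. Hence
$$\log|F(\rho e_{x_1},\dots,\rho e_{x_n})|\le\int\log|F|\,d(\mathsf H_{x_1}\times\dots\times\mathsf H_{x_n}).\tag{3}$$

**Definition 1.** Let $X^n$ be a random sequence, and put $\xi_t=e_{X_t}-P_{X_t}$ and $\xi=(\xi_1,\dots,\xi_n)$. For $\Lambda\ge1$, the sequence is *$\Lambda$-regular* if:

- **(R1)** $\|u\cdot\xi\|_q\le\Lambda\sqrt q\,|u|$ for all real vectors $u$ and all $q\ge1$;
- **(R2)** every distribution $\mu\ll P_{X^n}$ satisfies
$$D\Big(\mu\mathsf H^n\,\Big\|\,\prod_tP_{X_t}\mathsf H\Big)\le\Lambda\big(\sqrt n+D(\mu\|P_{X^n})\big).$$

The same definition applies on $\mathcal Y$, where we write $\xi'_t=e_{Y_t}-P_{Y_t}$.

**Example 1.** Let $X^n$ be uniform on the type class of $\hat P$. Then $X^n$ is $\Lambda$-regular with $\Lambda$ depending only on $|\mathcal X|$. Indeed, (R2) follows from data processing and $D(\mu\|\hat P^n)=D(\mu\|P_{X^n})+O(\log n)$.

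For (R1), the indicators $I_t=1(X_t=x)$ satisfy $\mathbb E\prod_{t\in\mathcal S}I_t\le\prod_{t\in\mathcal S}\mathbb EI_t$ for every set $\mathcal S$, and so do their complements. Hence, for $u\ge0$, the moment generating function of $\sum_tu_tI_t$ is at most its value for independent indicators. Now apply Hoeffding's lemma, and split a general $u$ by letter and by sign.

### B. Properties

Let $\omega_t\sim P_{X_t}\mathsf H$ be independent, and put $\chi_t=\omega_t/\rho-P_{X_t}$. The vectors $\chi_t$ are independent, centered and bounded. The first property compares $\xi$ with $\chi$.

**Lemma 1.** If $X^n$ is $\Lambda$-regular, then for every polynomial $f$ and every $q\ge2\Lambda$,
$$\|f(\xi)\|_2\le e^{\Lambda\sqrt n/q}\,\|f(\chi)\|_q .$$

*Proof.* Assume that $f(\xi)$ is not identically zero. Let $\mu\propto|f(\xi)|^2P_{X^n}$ and $D=D(\mu\|P_{X^n})$. Then $\mathbb E_\mu\log|f(\xi)|=\log\|f(\xi)\|_2+D/2$. By (3), the Donsker–Varadhan inequality and (R2),
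$$q\,\mathbb E_\mu\log|f(\xi)|\le\mathbb E_{\mu\mathsf H^n}\log|f(\chi)|^q\le\log\|f(\chi)\|_q^q+\Lambda\sqrt n+\Lambda D.$$
Since $q/2\ge\Lambda$, the terms in $D$ can be dropped. ∎

For $\mathcal S\subset[n]$, write $\xi_{\mathcal S}=\bigotimes_{t\in\mathcal S}\xi_t$. A *form of degree $m$* is a polynomial $f(\xi)=\sum_{|\mathcal S|=m}f_{\mathcal S}\cdot\xi_{\mathcal S}$, and we put $|f|^2=\sum_{\mathcal S}|f_{\mathcal S}|^2$. For such a form, any real matrix $L$, and $q\ge2$,
$$\|f(\chi)\|_q\le(Kq)^{m/2}|f|,\qquad\big\||L\chi|\big\|_q\le K\big(|L|+\sqrt q\,\|L\|_{\rm op}\big).\tag{4}$$
For Gaussian vectors, these are hypercontractivity and the concentration of Lipschitz functions. They carry over to $\chi$ because $|f(\chi)|^q$ and $|L\chi|^q$ are convex in each $\chi_t$, and $\chi_t$ is dominated in convex order by a fixed multiple of a standard complex Gaussian vector.

To verify the domination, subtract an affine function from the convex test function so that it is nonnegative and vanishes at $0$. Its mean is then at most its value at some vertex of a centered cube containing the range of $\chi_t$. That value is at most its average over the vertices of the cube dilated by the number of vertices. Finally, random signs are dominated by a multiple of a Gaussian.

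The next theorem is the key estimate. Lemma 1 and the first inequality in (4) alone would give the exponent $k$. Lowering it to $k-1$ produces the Berry–Esseen rate.

**Theorem 2.** Let $X^n$ be $\Lambda$-regular, and let $h$ be a complex function of $X^n$ with $|h|\le1$. For all $k\in[n]$,
$$\sum_{|\mathcal S|=k}\big|\mathbb E[h\,\xi_{\mathcal S}]\big|^2\le K^k\Big(1+\frac{\sqrt n}k\Big)^{k-1},$$
where $K$ depends only on $\Lambda$, $\rho$ and $|\mathcal X|$.

*Proof.* It suffices to treat real $h$. Fix $k$ and put $q=\max\{2\Lambda,\sqrt n/k\}$, so that the factor in Lemma 1 is at most $e^{\Lambda k}$.

For $0\le j<k$, let $\mathcal F_j$ be the set of functions $h\prod_{l=1}^j(u_l\cdot\xi)$ with real $u_l$ and $|u_l|\le1$. By Hölder's inequality and (R1), their $L^2$ norms are at most $H_j=(\Lambda\sqrt{2j})^j$, where $H_0=1$. Define
$$N_j^2=\sup_{h'\in\mathcal F_j}\ \sum_{|\mathcal S|=k-j}\big|\mathbb E[h'\xi_{\mathcal S}]\big|^2 .$$
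We must bound $N_0$. By the Cauchy–Schwarz inequality and (R1), $N_{k-1}\le\sqrt2\Lambda H_{k-1}$.

Let $m=k-j\ge2$ and $h'\in\mathcal F_j$. Let $f$ be the form of degree $m$ with $f_{\mathcal S}=\mathbb E[h'\xi_{\mathcal S}]$. Lemma 1 gives
$$|f|^2=\mathbb E[h'f(\xi)]\le H_je^{\Lambda k}\|f(\chi)\|_q.\tag{5}$$
For $\mathcal T\subset[n]$, let $f^{\mathcal T}$ consist of the terms of $f$ with $|\mathcal S\cap\mathcal T|=1$. The average of $f^{\mathcal T}$ over all $\mathcal T$ is $m2^{-m}f$. Thus $\|f(\chi)\|_q\le2^m\max_{\mathcal T}\|f^{\mathcal T}(\chi)\|_q$.

Given $(\chi_t)_{t\in\mathcal T}$, the polynomial $f^{\mathcal T}(\chi)$ is a form of degree $m-1$ in the other variables. Its coefficient vector is $L(\chi_t)_{t\in\mathcal T}$, where, for $u$ supported on the times in $\mathcal T$,
$$(Lu)_{\mathcal S'}=\mathbb E[h'\,(u\cdot\xi)\,\xi_{\mathcal S'}],\qquad\mathcal S'\subset\mathcal T^c,\quad|\mathcal S'|=m-1 .$$
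We have $|L|\le|f|$. Also $\|L\|_{\rm op}\le N_{j+1}$, because $h'(u\cdot\xi)\in\mathcal F_{j+1}$ for real unit vectors $u$. Apply the first inequality in (4) conditionally, and then the second. With (5), this gives
$$N_j^2\le K_1^kH_j\,q^{(m-1)/2}\big(N_j+\sqrt q\,N_{j+1}\big)$$
for a constant $K_1\ge\Lambda$.

Put $y_j=N_j/(2K_1^kq^{(k-j-1)/2})$. The last inequality implies $y_j^2\le H_j\max\{y_j,y_{j+1}\}$. Therefore $\nu_j=\max\{1,y_j\}$ satisfies $\nu_j\le H_j\sqrt{\nu_{j+1}}$ and $\nu_{k-1}\le H_{k-1}$. It follows that
$$\log\nu_0\le\sum_{j\ge0}2^{-j}\log H_j\le K .$$
Hence $N_0^2\le K^kq^{k-1}$, which proves the theorem. ∎

### C. The Gaussian Approximation

For independent inputs $X^n,Y^n$ with channel output $Z^n$, define
$$P_t=(P_{X_t},P_{Y_t}),\qquad\Gamma=\sum_t|P_t-P^\star|^2,\qquad S=\frac1{\sqrt n}\sum_tg_{P_t}(X_t,Y_t,Z_t).\tag{6}$$

**Theorem 3.** Suppose that $V_0(P^\star)$ is positive definite, and that $X^n,Y^n$ are independent and $\Lambda$-regular. Let $T=T_1(X^n)+T_2(Y^n)\in\mathbb R^r$, where $w\cdot T_1=w\cdot T_2=0$. Let $L$ be any real function of $(X^n,Y^n)$, and let $\beta\ge-\Lambda$. Then, with $G\sim\mathcal N(0,V)$ independent of $T$,
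$$\left|\mathbb P\Big(S+T\ge\big(\beta-\tfrac L{\sqrt n}\big)\mathbf 1\Big)-\mathbb P(G+T\ge\beta\mathbf 1)\right|\le\frac{K(1+\sqrt\Gamma+\mathbb E|L|)}{\sqrt n},$$
where $K$ depends only on $W,\alpha,P^\star,\Lambda,\rho$.

*Proof.* We may assume that $n$ is large. For uniformly bounded functions $F_t$,
$$\Big\|\sum_t\big(F_t(X_t,Y_t)-\mathbb EF_t(X_t,Y_t)\big)\Big\|_q\le K\sqrt{qn},\qquad q\ge1.\tag{7}$$
To see this, apply (R1) to $X^n$ given $Y^n$, and then to the conditional mean, which is affine in $\xi'$.

Write $\bar g_t=\bar g_{P_t}(X_t,Y_t)$, and put
$$\bar S=\frac1{\sqrt n}\sum_t\bar g_t,\qquad\hat V_0=\frac1n\sum_t\operatorname{Cov}(\imath_{P_t}|X_t,Y_t),\qquad\hat V_1=\frac1n\sum_t\bar g_t\bar g_t^{\mathsf T},\qquad\bar V_1=\mathbb E\hat V_1 .$$
By (7), smoothness, and $\sum_t|P_t-P^\star|\le\sqrt{n\Gamma}$,
$$\mathbb E|\hat V_0-V_0(P^\star)|+|\bar V_1-V_1(P^\star)|\le K(1+\sqrt\Gamma)/\sqrt n.\tag{8}$$

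*Step 1: the channel noise.* Let $G_0\sim\mathcal N(0,V_0(P^\star))$ and $F(s)=\mathbb P(G_0+s\ge0)$. Given the inputs, $S-\bar S$ is a sum of independent centered vectors of size $O(n^{-1/2})$, with total covariance $\hat V_0$.

The multivariate Berry–Esseen theorem [19] bounds the error of the Gaussian approximation on convex sets by a constant times the sum of the third absolute moments of the standardized summands. Here that sum is $O(n^{-1/2})$ when $\hat V_0$ is near $V_0(P^\star)$. So we may replace $S-\bar S$ by $G_0$ with conditional error at most $K(n^{-1/2}+|\hat V_0-V_0(P^\star)|)$. This bound is trivial when $\hat V_0$ is not near $V_0(P^\star)$.

Since $F$ is Lipschitz, removing $L$ costs at most $K\mathbb E|L|/\sqrt n$. By (8), we may also replace $G$ by $G_0+G_1$, where $G_1\sim\mathcal N(0,\bar V_1)$ is independent of everything else. It remains to prove
$$\big|\mathbb EF(\bar S+T-\beta\mathbf 1)-\mathbb EF(G_1+T-\beta\mathbf 1)\big|\le K/\sqrt n.\tag{9}$$

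*Step 2: inversion.* Put $\zeta=w+\mathrm i\theta$ for $\theta\in\mathbb R^r$. Fourier inversion of $e^{-w\cdot s}F(s)$ gives
$$F(s)=\frac1{(2\pi)^r}\int e^{\zeta\cdot s}\,\frac{\exp\{\zeta^{\mathsf T}V_0(P^\star)\zeta/2\}}{\zeta_1\cdots\zeta_r}\,d\theta .$$
The fraction has modulus at most $Ke^{-c|\theta|^2}$, and $|e^{-\beta\zeta\cdot\mathbf 1}|\le e^\Lambda$. The functions $h_l=e^{\zeta\cdot T_l}$ have modulus one. So (9) follows once we show
$$\Big|\mathbb E[h_1h_2e^{\zeta\cdot\bar S}]-e^{\zeta^{\mathsf T}\bar V_1\zeta/2}\,\mathbb E[h_1h_2]\Big|\le Ke^{K|\zeta|}/\sqrt n.\tag{10}$$
Both terms on the left are bounded, since $\bar S$ is sub-Gaussian by (7) and $\bar V_1$ is positive semidefinite. We may therefore assume $|\zeta|\le n^{1/6}$.

*Step 3: the interaction.* Following McLeish [18], consider $\Pi=\prod_t(1+\zeta\cdot\bar g_t/\sqrt n)$. Expanding the logarithm gives
$$e^{\zeta^{\mathsf T}\bar V_1\zeta/2}\,\Pi=e^{\zeta\cdot\bar S+R},\qquad|R|\le|\zeta|^2|\hat V_1-\bar V_1|+K|\zeta|^3/\sqrt n .$$
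By (7), both $\bar S$ and $\sqrt n\,|\hat V_1-\bar V_1|$ are sub-Gaussian with bounded constants. Using $|e^R-1|\le|R|e^{|R|}$, we get
$$\mathbb E\big|e^{\zeta^{\mathsf T}\bar V_1\zeta/2}\,\Pi-e^{\zeta\cdot\bar S}\big|\le K|\zeta|^3/\sqrt n.\tag{11}$$

Because $\bar g_{P_t}$ is centered in each argument, $\zeta\cdot\bar g_t=\xi_t\cdot A_t\xi'_t$, where the matrix $A_t=(\zeta\cdot\bar g_{P_t}(x,y))_{x,y}$ has norm at most $K|\zeta|$. Expanding $\Pi$ and using the independence of the users gives
$$\mathbb E[h_1h_2\Pi]=\sum_{\mathcal S\subset[n]}n^{-|\mathcal S|/2}\ \mathbb E[h_1\xi_{\mathcal S}]\cdot\Big(\bigotimes_{t\in\mathcal S}A_t\Big)\mathbb E[h_2\xi'_{\mathcal S}].$$
The empty set contributes $\mathbb E[h_1h_2]$. By the Cauchy–Schwarz inequality and Theorem 2, the other terms have total modulus at most
$$\frac1{\sqrt n}\sum_{k\ge1}(K|\zeta|)^k\Big(\frac1{\sqrt n}+\frac1k\Big)^{k-1}\le\frac1{\sqrt n}\sum_{k\ge1}(2K|\zeta|)^k\Big(n^{-(k-1)/2}+\frac1{k!}\Big).$$
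For $|\zeta|\le n^{1/6}$, this is at most $Ke^{K|\zeta|}/\sqrt n$. Together with (11), it proves (10). ∎

### D. The Partition Lemma

The next lemma supplies (R1). It allows a cell to be small when its mean is far from the origin. In the converse, such a cell will have correspondingly less mutual information.

**Lemma 4.** Let $\phi$ map $[M]$ into a Euclidean space, let $\bar\phi(\mathcal A)$ be its average over $\mathcal A$, and let $\eta>0$. There are a partition of $[M]$ into cells $\mathcal A_l$ and numbers $\sigma_l\ge0$ with $\sum_l\sigma_l|\mathcal A_l|/M\le1$ such that
$$\log|\mathcal A_l|+\eta|\bar\phi(\mathcal A_l)|^2\ge\log M-\sigma_l,\tag{12}$$
and, for every nonempty $\mathcal A'\subset\mathcal A_l$,
$$\eta\,|\bar\phi(\mathcal A')-\bar\phi(\mathcal A_l)|^2\le\log\frac{e|\mathcal A_l|}{|\mathcal A'|}.\tag{13}$$

*Proof.* Let $\mathcal R_l$ be the set that remains after $l-1$ cells have been removed. Choose $\mathcal A_l$ to maximize $\log|\mathcal A|+\eta|\bar\phi(\mathcal A)|^2$ over nonempty $\mathcal A\subset\mathcal R_l$. Put $\sigma_l=\log(M/|\mathcal R_l|)$. Comparison with $\mathcal A=\mathcal R_l$ gives (12). Moreover, $\sum_l\sigma_l|\mathcal A_l|/M$ is a lower Riemann sum for $\int_0^1\log(1/s)\,ds=1$.

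Let $\mathcal A'$ have relative size $s\in(0,1)$ in $\mathcal A_l$. Let $m,m',m''$ be the averages of $\phi$ over $\mathcal A_l$, $\mathcal A'$ and $\mathcal A_l\setminus\mathcal A'$. By maximality,
$$\eta(|m'|^2-|m|^2)\le\log\frac1s,\qquad\eta(|m''|^2-|m|^2)\le\log\frac1{1-s}.$$
Average these with weights $s$ and $1-s$. Since $m=sm'+(1-s)m''$, the left side is at least $\eta s|m'-m|^2$. The right side is at most $s\log(e/s)$. This proves (13). ∎

## IV. Finite Blocklength Converse Bound

The following bound holds for every positive channel. It selects a subcode and applies Han's information spectrum converse [20] to it.

**Theorem 5.** Let $\eta,\kappa>0$, $p_0=(1-\epsilon)/2$ and $\sqrt n\ge2\kappa/p_0$. There is a constant $\Lambda_0$, depending only on $\eta$ and $\epsilon$, with the following property. For every $(n,M_1,M_2,\epsilon)$ code there exist $\mathcal A\subset[M_1]$, $\mathcal B\subset[M_2]$ and $\sigma\in[0,2+\sqrt n/\kappa]$ such that, with the messages uniform on $\mathcal A\times\mathcal B$ and $P_t,\Gamma$ as in (6):

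1. $X^n$ and $Y^n$ satisfy (R1) with constant $\Lambda_0$.
2. Every row and column of $(p(i,j))_{\mathcal A\times\mathcal B}$ has average at least $p_0/2$.
3. $\log|\mathcal A|+\alpha\log|\mathcal B|\ge\log M_1+\alpha\log M_2-\sigma-2\eta\Gamma-\Lambda_0$.
4. Let $\gamma=(\log|\mathcal A|,\log|\mathcal A||\mathcal B|)-\frac12(\log n)\mathbf 1$, keeping only the second component if $\alpha=1$. Then
$$1-\epsilon+\frac{\kappa(\sigma-2)}{\sqrt n}\le\mathbb P\Big(\sum_t\imath_{P_t}(X_t,Y_t,Z_t)\ge\gamma\Big)+\frac2{\sqrt n}.\tag{14}$$

*Proof.* Write $p(\mathcal A,\mathcal B)$ for the average of $p(i,j)$ over a rectangle. Apply Lemma 4 to $\phi(i)=(e_{x_t(i)}-P_X^\star)_{t\in[n]}$ and to the corresponding map for user 2. For a pair of cells, let $\sigma$ be the sum of their two numbers $\sigma_l$. Under uniform messages, $\sigma$ has mean at most $2$. So some pair of cells satisfies
$$p(\mathcal A^0,\mathcal B^0)\ge1-\epsilon+\kappa(\sigma-2)/\sqrt n\ge p_0.\tag{15}$$
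This also gives the stated range of $\sigma$.

Choose nonempty $\mathcal A\subset\mathcal A^0$ and $\mathcal B\subset\mathcal B^0$ to maximize $p(\mathcal A,\mathcal B)\sqrt{|\mathcal A||\mathcal B|}$. Then $p(\mathcal A,\mathcal B)\ge p(\mathcal A^0,\mathcal B^0)$, and each set has relative size at least $p_0^2$ in its cell. Deleting a row cannot increase the objective. Hence each row carries at least a fraction $1-\sqrt{1-1/|\mathcal A|}\ge1/(2|\mathcal A|)$ of the total of $p(i,j)$. The same argument applies to columns, which proves part 2.

By (13) and the triangle inequality, every nonempty $\mathcal A'\subset\mathcal A$ satisfies
$$|\bar\phi(\mathcal A')-\bar\phi(\mathcal A)|^2\le\frac4\eta\log\frac{e|\mathcal A|}{p_0^2|\mathcal A'|}.$$
For a unit vector $u$ and $s>0$, take $\mathcal A'=\{u\cdot\xi\ge s\}$. This gives $\mathbb P(u\cdot\xi\ge s)\le ep_0^{-2}e^{-\eta s^2/4}$. The same holds for user 2, which proves part 1.

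Next, $\Gamma=|\bar\phi(\mathcal A)|^2+|\bar\phi(\mathcal B)|^2$. By (13), $\eta|\bar\phi(\mathcal A^0)|^2\le2\eta|\bar\phi(\mathcal A)|^2+2\log(e/p_0^2)$, and likewise for $\mathcal B$. Part 3 now follows from (12).

For part 4, define
$$Q=\prod_tP_{Z_t},\qquad Q_j=\prod_tP_{Z_t|Y_t=y_t(j)}.\tag{16}$$
The probability that decoding is correct and the last inequality in $\sum_t\imath_{P_t}\ge\gamma$ fails is at most $n^{-1/2}\sum_{i,j}Q(\mathcal D_{ij})\le n^{-1/2}$. If $\alpha<1$, the corresponding bound for the first inequality is $n^{-1/2}|\mathcal B|^{-1}\sum_{i,j}Q_j(\mathcal D_{ij})\le n^{-1/2}$. Combining these with (15) gives (14). ∎

## V. Asymptotic Results

We use four conditions. The first is the standing assumption of Sec. II.

- **(C1)** $W_{xy}(z)>0$ for all $x,y,z$.
- **(C2)** For each $x'\in\mathcal X$ there is a real function $\psi_{x'}$ with $\sum_zW_{xy}(z)\psi_{x'}(z)=1(x=x')$ for all $x,y$. The same holds with the users exchanged.
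- **(C3)** There is $c_0>0$ such that $J(P)\le C_{1,\alpha}-c_0|P-P^\star|^2$ for all $P$.
- **(C4)** Either $I(X;Y|Z)>0$ under $P^\star$, or $\alpha=1$ and exactly one of $P_X^\star,P_Y^\star$ is a point mass.

Condition (C2) says that the output distribution determines the marginals of any joint input distribution. It holds whenever the distributions $W_{xy}$ are linearly independent. The first alternative in (C4) is also assumed in [14].

**Theorem 6.** Let $\alpha\in(0,1]$ and $\epsilon\in(0,1)$. If (C1)–(C4) hold, then
$$nR^\star_{1,\alpha}(n,\epsilon)=nC_{1,\alpha}+\sqrt n\,B_\alpha(\epsilon)+\tfrac12\log n+O(1),$$
where the implied constant depends on $W$, $\alpha$ and $\epsilon$.

The next result is proved in Appendix B. "Almost every" refers to Lebesgue measure.

**Proposition 7.** Let $|\mathcal X|,|\mathcal Y|\ge2$, and fix $\alpha$.

1. If $\alpha=1$ and $|\mathcal Z|\ge|\mathcal X||\mathcal Y|$, then almost every channel satisfies (C1)–(C4).
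2. If $\alpha<1$ and $|\mathcal Z|>|\mathcal X||\mathcal Y|$, then (C1)–(C4) hold for almost every channel that has a maximizer in which neither marginal is a point mass.

For $\alpha=1$, the optimality conditions in Appendix A make $\imath^X_{P^\star}$ and $\imath^Y_{P^\star}$ constant on the supports. Thus $V$ is the unconditional variance of the information density, and we obtain the following.

**Corollary 8.** For almost every channel with $|\mathcal X|,|\mathcal Y|\ge2$ and $|\mathcal Z|\ge|\mathcal X||\mathcal Y|$, and every $\epsilon\in(0,1)$,
$$nR^\star_{1,1}(n,\epsilon)=nC_{1,1}-\sqrt{n\operatorname{Var}(\imath_{P^\star})}\ \mathsf Q^{-1}(\epsilon)+\tfrac12\log n+O(1).$$

The proof of Theorem 6 uses three single-letter facts, which are proved in Appendix A.

**Lemma 9.** Under (C1)–(C4):

1. $V_0(P^\star)$ is positive definite.
2. $\Psi$ is Lipschitz, and its supremum is attained. Also $\Psi(B_\alpha(\epsilon))=1-\epsilon$, and $\Psi(B_\alpha(\epsilon)+s)\le(1-\epsilon)e^{-cs}$ for $s\ge0$.
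3. For each $P$ there are functions $u_P(x)$ and $u'_P(y)$, centered under $P$ and bounded in modulus by $K|P-P^\star|$, such that for all $x,y$,
$$w\cdot\big(\imath_P^X(x)+\imath_P^Y(y)-\mathbf I(P)\big)\le C_{1,\alpha}-c_0|P-P^\star|^2+u_P(x)+u'_P(y).\tag{17}$$

### A. Proof of Theorem 6: Converse

Take an $(n,M_1,M_2,\epsilon)$ code with $n$ large, and write
$$\log M_1+\alpha\log M_2=nC_{1,\alpha}+\sqrt n\,B_\alpha(\epsilon)+\tfrac12\log n+\Delta .$$
We may assume $\Delta\ge0$, and must show $\Delta\le K$. Apply Theorem 5 with $\eta=c_0/4$ and with $\kappa$ a Lipschitz constant of $\Psi$. Then $\sigma=O(\sqrt n)$ and
$$\log|\mathcal A|+\alpha\log|\mathcal B|\ge nC_{1,\alpha}+\sqrt n\,B_\alpha(\epsilon)+\tfrac12\log n+\Delta-\sigma-\tfrac{c_0}2\Gamma-\Lambda_0.\tag{18}$$
Put $U=\sum_tu_{P_t}(X_t)$ and $U'=\sum_tu'_{P_t}(Y_t)$. These are linear in $\xi$ and $\xi'$, with coefficient vectors of norm $O(\sqrt\Gamma)$. Steps 1–3 show that the subcode is regular.

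*Step 1: a Fano-type inequality.* This step adapts the argument of [15]. Let $(I_1,I_2)$ have any distribution on the pairs with $p(i,j)\ge p_0/4$, and let $\tilde Q$ be the resulting output distribution.

By (C1), changing one output letter changes $\log(W_{ij}/\tilde Q)$ by at most a constant. Its variance under $W_{ij}$ is therefore $O(n)$, by the Efron–Stein inequality. Chebyshev's inequality then gives
$$\tilde Q(\mathcal D_{ij})\ge\frac{p_0}8\exp\{-D(W_{ij}\|\tilde Q)-K\sqrt n\}.$$
Since $\sum_{i,j}\tilde Q(\mathcal D_{ij})\le1$, we have $H(I_1,I_2)\le-\mathbb E\log\tilde Q(\mathcal D_{I_1I_2})$. Applying the same argument given $I_2$ as well, we obtain
$$H(I_1,I_2)\le I(I_1,I_2;Z^n)+K\sqrt n,\qquad H(I_1|I_2)\le I(I_1;Z^n|I_2)+K\sqrt n.\tag{19}$$

*Step 2: the output divergence.* With $Q,Q_j$ from (16), let
$$d(i,j)=(1-\alpha)D(W_{ij}\|Q_j)+\alpha D(W_{ij}\|Q).$$
Fix $i\in\mathcal A$, and let $j$ be uniform on $\mathcal B$. Averaging (17) over $y$ shows that $d(i,j)$ has mean at most $nC_{1,\alpha}-c_0\Gamma+U(i)$. By (R1) for $Y^n$, its variance is $O(n)$. By part 2 of Theorem 5, at least a fraction $p_0/4$ of the $j$ have $p(i,j)\ge p_0/4$. So there is a set $\mathcal B_i\subset\mathcal B$ of relative size at least $p_0/8$ on which
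$$p(i,j)\ge p_0/4,\qquad d(i,j)\le nC_{1,\alpha}-c_0\Gamma+U(i)+K\sqrt n.\tag{20}$$

Let $\mu$ be any distribution on $\mathcal A$, and let $D_\mu$ be its divergence from the uniform one. Draw $I_1\sim\mu$, and then $I_2$ uniformly from $\mathcal B_{I_1}$. Call the output distribution $Q^\mu$. We have
$$H(I_1,I_2)\ge\log|\mathcal A||\mathcal B|-D_\mu-K,\qquad H(I_1|I_2)\ge H(I_1,I_2)-\log|\mathcal B|.$$
Also, $I(I_1,I_2;Z^n)=\mathbb ED(W_{I_1I_2}\|Q)-D(Q^\mu\|Q)$ and $I(I_1;Z^n|I_2)\le\mathbb ED(W_{I_1I_2}\|Q_{I_2})$. Thus (19) yields
$$\log|\mathcal A|+\alpha\log|\mathcal B|-D_\mu\le\mathbb E\,d(I_1,I_2)-\alpha D(Q^\mu\|Q)+K\sqrt n.\tag{21}$$

By (R1) and the Donsker–Varadhan inequality, $\lambda\mathbb E_\mu U\le D_\mu+K\lambda^2\Gamma$ for every $\lambda>0$. A small constant $\lambda$ gives $\mathbb E_\mu U\le c_0\Gamma/4+KD_\mu$. Combining this with (18), (20) and (21), we find
$$\alpha D(Q^\mu\|Q)+\Delta+\tfrac{c_0}4\Gamma\le K(\sqrt n+D_\mu).\tag{22}$$
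In particular, the uniform $\mu$ shows that
$$\Delta+\Gamma=O(\sqrt n).\tag{23}$$

*Step 3: from the output to the input.* By (C2), the receiver can simulate the harmonic channel. Given $z$, let $\omega$ have density
$$1+\sum_{x'}\psi_{x'}(z)\big(\pi_\rho(\omega_{x'})-1\big).$$
This integrates to one. Since $|\pi_\rho-1|\le2\rho/(1-\rho)$, it is nonnegative for small $\rho$. Fix such a $\rho$, valid for both users.

Averaging this density over $z\sim W_{xy}$ gives $\pi_\rho(\omega_x)$, whatever $y$ is. Applied to each letter, this kernel therefore maps $Q^\mu$ to $\mu\mathsf H^n$ and $Q$ to $\prod_tP_{X_t}\mathsf H$. Data processing and (22) now give (R2) for $X^n$. Repeated codewords cause no difficulty: spreading the mass of each codeword evenly over its messages preserves the divergence.

Steps 2 and 3 apply equally with $\mu$ on $\mathcal B$ and columns in place of rows. So both inputs are $\Lambda$-regular for a constant $\Lambda$.

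*Step 4: the Gaussian approximation.* By (2),
$$\sum_t\imath_{P_t}(X_t,Y_t,Z_t)-\gamma=\sqrt n\,S+\Theta_1(X^n)+\Theta_2(Y^n),$$
where $\Theta_1=\sum_t(\imath^X_{P_t}(X_t)-\mathbf I(P_t))-\gamma$ and $\Theta_2=\sum_t\imath^Y_{P_t}(Y_t)$. Put $T_l=(\Theta_l-(w\cdot\Theta_l)\mathbf 1)/\sqrt n$, so that $w\cdot T_l=0$. By (17) and (18),
$$w\cdot(\Theta_1+\Theta_2)\le-\sqrt n\,\beta+U+U',\qquad\beta=B_\alpha(\epsilon)+\frac{\Delta+c_0\Gamma/2-\sigma-\Lambda_0}{\sqrt n}.$$
Hence the event in (14) implies $S+T_1+T_2\ge(\beta-(U+U')/\sqrt n)\mathbf 1$.

The number $\beta$ is bounded below, and $\mathbb E|U+U'|=O(\sqrt\Gamma)$. Since $w\cdot(\beta\mathbf 1-T_1-T_2)=\beta$, Theorem 3 bounds the probability of this event by $\Psi(\beta)+K(1+\sqrt\Gamma)/\sqrt n$. By part 2 of Lemma 9 and (23),
$$\Psi(\beta)\le1-\epsilon-\frac{c(\Delta+\Gamma)}{\sqrt n}+\frac{\kappa(\sigma+\Lambda_0)}{\sqrt n}.$$
Substitute these bounds into (14). The terms $\kappa\sigma/\sqrt n$ cancel, leaving
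$$\Delta+\Gamma\le K(1+\sqrt\Gamma).$$
Since $K\sqrt\Gamma-\Gamma$ is bounded above, $\Delta=O(1)$. ∎

### B. Proof of Theorem 6: Achievability

We use the constant composition ensemble of [10] and the random coding union bound [6]. The gain of $\frac12\log n$ arises as in the point-to-point analyses [7], [22].

Choose a pair of $n$-types $\hat P$ with the same supports as $P^\star$ and with $|\hat P-P^\star|=O(1/n)$. Draw all codewords independently and uniformly from the two type classes. Under maximum likelihood decoding, the mean error probability is at most
$$\mathbb E\min\{1,(M_1-1)q_1+(M_2-1)q_2+(M_1-1)(M_2-1)q_{12}\}.\tag{24}$$
Here $q_1$, $q_2$ and $q_{12}$ are the conditional probabilities, given $(X^n,Y^n,Z^n)$, that the likelihood does not decrease when the first codeword, the second, or both are redrawn. Let $\jmath_1,\jmath_2,\jmath_{12}$ be the $n$-letter information densities with denominators $\hat P_{Z|Y}$, $\hat P_{Z|X}$ and $\hat P_Z$, respectively.

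Assume first that $I(X;Y|Z)>0$, so that both supports have at least two letters. By Example 1, (7) and Chebyshev's inequality, with probability $1-O(1/n)$ every triple $(x,y,z)$ in the support occurs at least $cn$ times. We claim that on this event
$$q_a\le Kn^{-1/2}e^{-\jmath_a},\qquad a\in\{1,2,12\}.\tag{25}$$

Consider $q_{12}$, and let $m=|\operatorname{supp}P_X^\star|+|\operatorname{supp}P_Y^\star|-2$. The redrawn pair is an i.i.d. pair conditioned on its two types, an event of probability at least $cn^{-m/2}$. Changing measure to the memoryless posterior given $Z^n$, we get
$$q_{12}\le Kn^{m/2}\,\tilde{\mathbb E}\big[e^{-\tilde\jmath}\,1(\tilde\jmath\ge\jmath_{12},\text{ the types equal }\hat P)\big],$$
where $\tilde\jmath$ is the information density of the redrawn pair.

Under the posterior, the $m$ free letter counts and $\tilde\jmath$ form a sum of independent bounded vectors in $\mathbb R^{m+1}$. Its covariance is at least $cn$ times the identity. Indeed, a degenerate direction would make some nontrivial combination $\theta\log W_{xy}(z)+f(x)+f'(y)$ a function of $z$ alone on the support. If $\theta\ne0$, the distributions $W_{xy}$ on the support would coincide, contrary to (C2). If $\theta=0$, then $f$ and $f'$ are constant.

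The characteristic function of this sum is therefore at most $e^{-cn|v|^2}$ in modulus for $v$ near the origin. Esseen's concentration inequality [21] bounds the probability of a unit cube by a constant times the integral of this modulus over a fixed ball about the origin. That integral is $O(n^{-(m+1)/2})$. Summing over unit intervals of $\tilde\jmath$ proves (25) for $q_{12}$.

For $q_1$, use the posterior of $X$ given $(Y,Z)$ and only the counts of user 1. A degenerate direction would make $W_{xy}$ independent of $x$ on the support, again contrary to (C2). The case of $q_2$ is symmetric.

Now choose $b$ with $w\cdot b=B_\alpha(\epsilon)$ and $\mathbb P(G\ge b)=1-\epsilon$. For a constant $A$, put $\gamma=n\mathbf I(P^\star)+\sqrt n\,b-A\mathbf 1$. Up to rounding, choose the code sizes as follows:

- If $\alpha<1$, let $(\log M_1,\log M_1M_2)=\gamma+\frac12(\log n)\mathbf 1$. The rate of user 2 tends to $I(Y;Z)$. This is positive by (C2) and less than $I(Y;Z|X)$ by (C4).
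- If $\alpha=1$, let $\log M_1M_2=\gamma+\frac12\log n$, with the rate of user 1 fixed strictly between $I(X;Z)$ and $I(X;Z|Y)$.

In either case, each term of (24) that does not correspond to a component of $\imath$ has a rate bounded away from its mutual information. By (25) and Chebyshev's inequality, it contributes $O(1/n)$.

Since the types are fixed, $\sum_t\imath_{\hat P}=n\mathbf I(P^\star)+\sqrt n\,S+O(1)$. Let $\Upsilon$ be the smallest component of $\sum_t\imath_{\hat P}-\gamma$. By (25), the remaining terms of (24) contribute at most
$$\mathbb E\min\{1,Ke^{-\Upsilon}\}=\int_0^\infty e^{-s}\,\mathbb P(\Upsilon<s+\log K)\,ds .$$
Apply Theorem 3 with a constant $T$, using Example 1. For $n\ge A^2$, it gives$$\mathbb P(\Upsilon<s+\log K)\le\epsilon+\frac{K'(1+s)-cA}{\sqrt n},$$
with $K'$ and $c$ independent of $A$. For a large constant $A$ and all large $n$, (24) is therefore at most $\epsilon$. This proves the lower bound.

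Under the second alternative in (C4), give one message to the user whose input is a point mass. A single term of (24) remains, its information density is $\jmath_{12}$, and the same calculation applies. ∎

## VI. An Example Multiple-Access Channel

Let $x,y,z_1,z_2\in\{-1,1\}$, and consider
$$W_{xy}(z_1,z_2)=\tfrac14+\tfrac1{16}(xz_1+yz_2+z_1z_2).$$
All entries are positive. The conditional means of $Z_1$ and $Z_2$ are $x/4$ and $y/4$, so (C2) holds.

Take $\alpha=1$, and let $Q$ be the output distribution for uniform inputs. According as $xy=1$ or $xy=-1$, the divergence $D(W_{xy}\|Q)$ equals
$$d_+=\tfrac7{16}\log\tfrac75+\tfrac3{16}\log\tfrac35\approx0.0514,\qquad d_-=\tfrac5{16}\log\tfrac53+\tfrac1{16}\log\tfrac13\approx0.0910 .$$
For independent inputs with means $m_1,m_2$,
$$J(P)=\frac{d_++d_-}2-\frac{d_--d_+}2\,m_1m_2-D(P_Z\|Q).$$
Pinsker's inequality gives $D(P_Z\|Q)\ge\max\{m_1^2,m_2^2\}/32$. Since $(d_--d_+)/2<0.02<1/32$, condition (C3) holds at the uniform inputs. For each $z$, the matrix $(W_{xy}(z))_{x,y}$ has rank two, so (C4) holds too.

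Theorem 6 thus applies with $C_{1,1}\approx0.0712$ and $V\approx0.1226$. The variance includes the interaction term $V_1=(d_--d_+)^2/4$. Cooperating transmitters could achieve $d_->C_{1,1}$, so a point-to-point converse would miss even the first-order term.

## VII. Conclusion

Under (C1)–(C4), the largest weighted sum rate has third-order term $\frac12\log n$. Independent constant composition codebooks come within a bounded number of nats of the optimum.

We have not determined the constant term, and the bounds are not uniform in $\alpha$ or $\epsilon$. Conditions (C1) and (C2) exclude the binary adder channel. In the converse, the full strength of (C2) is needed only to simulate the harmonic channel. Some condition of this kind is necessary, since [14] exhibits channels on which even the coefficient $B_1(\epsilon)$ can be exceeded. Whether (C2) can be replaced by the weaker conditions of [14] remains open.

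## Appendix A: Proof of Lemma 9

*Part 1.* Let $\alpha<1$, so that both supports have at least two letters. Suppose that $\theta\ne0$ and that $\theta\cdot\imath_{P^\star}(x,y,z)$ does not depend on $z$ for each $(x,y)$ in the support. If $\theta_1+\theta_2\ne0$, then $W_{xy}$ does not depend on $x$ there. If $\theta_1+\theta_2=0$, then $P^\star_{Z|Y=y}=P^\star_Z$ there. Both conclusions contradict (C2).

For $\alpha=1$, zero variance would give $W_{xy}=P_Z^\star$ on a support containing at least two pairs. This also contradicts (C2).

*Part 2.* The function $b\mapsto\mathbb P(G\ge b)$ is Lipschitz and, by Prékopa's theorem, log-concave. It tends to zero when any coordinate of $b$ tends to $+\infty$. Since $w>0$, the supremum defining $\Psi$ is attained.

Shifting $b$ by multiples of $\mathbf 1$ shows that $\Psi$ is Lipschitz and nonincreasing. Its limits are $1$ and $0$, so $\Psi(B_\alpha(\epsilon))=1-\epsilon$. Partial maximization preserves concavity, so $\log\Psi$ is concave. It exceeds $\log(1-\epsilon)$ somewhere to the left of $B_\alpha(\epsilon)$. It therefore decreases at least linearly to the right.

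*Part 3.* Let $a_P=w\cdot\imath_P^X-J(P)$ and $a'_P=w\cdot\imath_P^Y-J(P)$. Write $a,a'$ for their values at $P^\star$. The derivative of $J$ at $P^\star$ in the direction $P-P^\star$ is $\mathbb E_P[a(X)+a'(Y)]$. By optimality, $a$ and $a'$ are nonpositive and vanish on the supports of $P^\star$.

Put $\delta=|P-P^\star|$ and $s=-\mathbb E_P[a+a']$, so that $0\le s\le K\delta$. Form $P^0$ from $P$ by moving the mass of all letters where $a$ or $a'$ is negative to letters where it is zero. Then $|P-P^0|\le Ks$.

The smooth function $\tilde P\mapsto J(\tilde P)-\mathbb E_{\tilde P}[a+a']$ has zero gradient at $P^\star$. Its gradient is thus $O(\delta)$ on the segment from $P^0$ to $P$. Applying (C3) at $P^0$ gives
$$J(P)+s\le J(P^0)+K\delta s\le C_{1,\alpha}-c_0\delta^2+K_2\delta s$$
for a constant $K_2$. With $\lambda=\min\{1,K_2\delta\}$, it follows that
$$J(P)+(1-\lambda)s\le C_{1,\alpha}-c_0\delta^2;\tag{26}$$
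for $\lambda=1$ this is (C3) itself.

Define $u_P=a_P-(1-\lambda)(a-\mathbb E_Pa)$, and define $u'_P$ in the same way. These functions are centered under $P$. They are $O(\delta)$, since $a_P-a$, $\lambda$ and $\mathbb E_Pa$ are all $O(\delta)$. The left side of (17) equals
$$J(P)+(1-\lambda)s+u_P(x)+u'_P(y)+(1-\lambda)\big(a(x)+a'(y)\big).$$
The last term is nonpositive, so (26) proves (17). ∎

## Appendix B: Proof of Proposition 7

Index the input pairs by $v=(x,y)$, and put $\pi_v=P_X(x)P_Y(y)$. Outside a null set of channels:

- $W$ is positive and its rows $W_v$ are linearly independent;
- every $2\times2$ minor of each matrix $(W_{xy}(z))_{x,y}$ is nonzero;
- $W_v/W_{v'}$ takes at least three values whenever $v\ne v'$.

The first property gives (C1), (C2) and $C_{1,\alpha}>0$. The second gives $I(X;Y|Z)>0$ unless a marginal is a point mass, and hence (C4). It remains to prove (C3).

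For each $P$, the function $J(P)$ is convex in $W$. Let $\mathsf D(P)$ be its gradient with respect to $W$. We regard each row of the gradient as a function of $z$ modulo constants. Then
$$\mathsf D_v(P)=\pi_v(\ell_v-m_y),\qquad\ell_v=\log W_v,\qquad m_y=(1-\alpha)\log P_{Z|Y=y}+\alpha\log P_Z .$$

The capacity $C_{1,\alpha}$ is also convex in $W$. By Alexandrov's theorem, for almost every $W$ there are $\mathsf D_0$ and $K$ such that
$$C_{1,\alpha}(W+E)\le C_{1,\alpha}(W)+\mathsf D_0\cdot E+K|E|^2$$
for all small $E$ with zero row sums. By convexity, the left side is at least $J(P)+\mathsf D(P)\cdot E$. Taking $E$ to be a small fixed multiple of $\mathsf D(P)-\mathsf D_0$ gives
$$C_{1,\alpha}-J(P)\ge c\,|\mathsf D(P)-\mathsf D_0|^2 .$$
In particular, $\mathsf D(P^\star)=\mathsf D_0$. To prove (C3), it now suffices to express $P$ as a smooth function of $\mathsf D(P)$ whenever $\mathsf D(P)$ is near $\mathsf D_0$.

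Suppose that $v,v'$ lie in the support of $P^\star$ and share the same function $m=m_y$. This is automatic if $\alpha=1$, and it holds for every $\alpha$ if they have the same $y$. Suppose also that, at $P^\star$, the point $m$ is off the line through $\ell_v$ and $\ell_{v'}$. Then $\mathsf D_v$ and $\mathsf D_{v'}$ are linearly independent near $\mathsf D_0$. The identity
$$\ell_v-\ell_{v'}=\mathsf D_v/\pi_v-\mathsf D_{v'}/\pi_{v'}$$
then determines $\pi_v$, and hence $m$, smoothly from $\mathsf D$.

*Part 1.* If there were no such pair, we could write $W_v=P_Z^\star e^{\lambda_vf-\kappa_v}$ on the support, with one function $f$ and with the $\lambda_v$ not all zero. Then $\sum_v\pi^\star_ve^{\lambda_vf(z)-\kappa_v}=1$ for all $z$. The left side is strictly convex in $f(z)$, so $f$ takes at most two values. This contradicts the third property above. We therefore recover $m$, and with it $P_Z$. By (C2), this determines $P$ linearly.

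*Part 2.* Consider the channels for which some $P$, with $P_Y$ not a point mass, puts some $m_y$ on a line through $\ell_{xy}$ and $\ell_{x'y}$, with $x\ne x'$. For such a channel, $P_Z$ is a smooth function of $P$, the position on the line, and the rows with second input $y$. We can then solve for a row $W_{x_0y_0}$ with $y_0\ne y$ and $\pi_{x_0y_0}>0$.

These channels thus lie in finitely many smoothly parametrized sets, in which the $|\mathcal Z|-1$ coordinates of one row are replaced by at most $|\mathcal X|+|\mathcal Y|-1$ parameters. Since $|\mathcal Z|>|\mathcal X||\mathcal Y|\ge|\mathcal X|+|\mathcal Y|$, they form a null set, which we discard.

Fix $y$ in the support of $P_Y^\star$. As above, we recover $m_y$. At $P^\star$ it differs from every $\ell_{xy}$, so we recover each $\pi_{xy}$ from $\mathsf D_{xy}$. These give, in turn and smoothly, $P_X$, $P_{Z|Y=y}$, $P_Z$ and, by (C2), $P_Y$. ∎
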